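# Fully Dynamic Hierarchical Clustering with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maintenance of an explicit hierarchy of low Dasgupta cost while vertices enter and leave a weighted similarity graph. The existing local-repair algorithm can spend linear time per update. Its faster amortized bound requires sparsity, bounded update weights, and a regularity condition on the execution. We remove all three assumptions, at the price of a larger approximation ratio. For every integer $L\ge1$, on graphs with at most $N$ vertices and arbitrary nonnegative weights, we maintain a $1/5$-balanced hierarchy whose expected cost against an oblivious adversary is $(\log N)^{O(L)}$ times the optimum. The amortized time per inserted or deleted vertex or edge is $N^{1/L}(\log N)^{O(L)}$, independent of the weights. We also prove an unconditional lower bound: for $L\le\sqrt{\log N}$, every algorithm making $N^{1/L}$ amortized pointer changes has ratio $2^{\Omega(L)-O(1)}$. The trade-off is therefore optimal up to a factor $\log\log N$ in the exponent. In particular, no algorithm for weighted graphs has both polylogarithmic ratio and polylogarithmic update time.

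## 1 Introduction

A hierarchical clustering organizes data into a binary tree of nested groups. The objective of Dasgupta (2016) rewards trees in which similar points are separated only inside small groups. In the static setting, it has a polynomial-time $O(\sqrt{\log n})$ approximation (Charikar & Chatziafratis, 2017).

When points arrive and depart, the aim is to adjust the solution in much less time than it takes to write it down. Such algorithms are known for flat objectives, including $k$-center (Bateni et al., 2023) and correlation clustering (Braverman et al., 2026). For hierarchies, DynHAC maintains approximate average linkage (Yu et al., 2025), which is a guarantee on individual merges. Cut sparsifiers approximately preserve Dasgupta cost (Agarwal et al., 2022), but extracting a new tree from a sparsifier takes at least linear time.

The closest work is Anonymous (2027). Given a $\rho$-approximate balanced-cut oracle and $\Gamma>\rho$, its Theorem 3.5 maintains a $1/5$-balanced hierarchy with ratio $\frac{15}{2}\Gamma$ by rebuilding invalid subtrees. The running time includes every rebuild, and its Proposition E.7 shows that this can be $\Omega(n)$ per update on graphs with two edges. That example is adaptive, but choosing its two endpoints at random makes it oblivious with a constant-factor loss. The amortized bound in its Theorem 3.7 assumes hereditary sparsity, a bound on the weight of each update, and a lower bound on the balanced cuts of certain rebuilt clusters.

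Dynamic cut structures provide another starting point. Expander hierarchies give tree cut sparsifiers with subpolynomial quality and update time (Goranci et al., 2021; van den Brand et al., 2024). Dynamic $j$-trees approximate several cut values within polylogarithmic factors (Chen et al., 2020), most recently in $n^{\varepsilon}$ time for polynomially bounded weights (Goranci et al., 2026). These works do not maintain a hierarchy of low Dasgupta cost. Such a hierarchy must account for cluster sizes at every scale, and it must be one tree that changes by few pointers.

### 1.1 Our Contributions

- **An algorithm for all weighted graphs.** Theorem 3.7 gives ratio $(\log N)^{O(L)}$ with amortized time $N^{1/L}(\log N)^{O(L)}$. For every fixed $\varepsilon>0$, this is a polylogarithmic ratio in $O(N^\varepsilon)$ time. Ratio and time can also both be $2^{O(\sqrt{\log N\log\log N})}$. No oracle is needed. To our knowledge, this is the first polylogarithmic approximation with sublinear update time on general weighted graphs.
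- **A lower bound for all algorithms.** Theorem 4.1 applies to any explicit hierarchy, balanced or not, even with unlimited computation. A constant ratio requires $N^{\Omega(1)}$ pointer changes per update, and a polylogarithmic ratio requires $N^{\Omega(1/\log\log N)}$. The larger of ratio and update time is always $2^{\Omega(\sqrt{\log N})}$.

Let $\alpha(u)$ be the best ratio attainable with amortized time $u$. For a sufficiently large constant $C$ and $2^{C\sqrt{\log N\log\log N}}\le u\le N$, the two theorems give
$$\Omega\Big(\frac{\log N}{\log u}\Big)-O(1)\ \le\ \log\alpha(u)\ \le\ O\Big(\frac{\log N}{\log u}\,\log\log N\Big).$$

The improvement over Anonymous (2027) is in update time and assumptions, and it does not retain every guarantee. Our ratio is larger than $O(\rho)$, it holds in expectation against an oblivious adversary, and we do not maintain the exact cost. Theorem 4.1 shows that the ratio must grow as the exponent of the update time decreases.

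The algorithm maintains a linear order by repeatedly reducing the graph to a smaller one. The reduction to a forest and a core follows Räcke (2008), Mądry (2010), Chen et al. (2020), and Goranci et al. (2026). We include proofs because we need a form that is independent of the weights. Our additional step compresses each forest piece into $O(\log^2N)$ ordered blocks, so that an order of the smaller graph expands directly into an order of the larger one. The lower bound nests a three-edge majority gadget, so that constant losses incurred on different time scales multiply.

## 2 Preliminaries

Let $G_t$ be the graph after update $t$. It is initially empty and has $n_t\le N$ vertices, where $N\ge4$ is known. An update inserts or deletes one vertex with its $d_t$ incident edges. Edge weights are arbitrary positive reals, and arithmetic takes unit time. The adversary is *oblivious*: the update sequence does not depend on the algorithm's random choices. The notation $\widetilde O$ hides a fixed power of $\log N$.

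A hierarchy $T$ is a rooted full binary tree whose leaves are the vertices. Write $S_x$ for the leaf set below a node $x$. Then
$$\mathrm{cost}_G(T)=\sum_{uv\in E}w_{uv}\,|S_{\mathrm{LCA}(u,v)}|,$$
and $\mathrm{OPT}(G)$ is the minimum over all hierarchies. The tree is *$1/5$-balanced* if every child has at least a fifth of its parent's leaves. It is *explicit* if it is obtained by following stored parent pointers from the vertex records.

**Orders.** A *sized graph* is a weighted multigraph whose vertices have positive integer sizes $s(v)$ of total at most $N$. For a vertex order $\pi$ and $u\ne v$, let $\mathrm{len}_\pi(u,v)$ be the total size of the vertices from $u$ to $v$, both included. Put $\mathrm{len}_\pi(u,u)=0$, and define the linear arrangement cost
$$\mathrm{LA}(H,\pi)=\sum_{uv\in E(H)}w_{uv}\,\mathrm{len}_\pi(u,v),\qquad \mathrm{LA}^*(H)=\min_\pi\mathrm{LA}(H,\pi).$$
We allow $\pi$ to order additional vertices. Four elementary facts will be used.

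- **(F1)** The function $\mathrm{len}_\pi$ is a nonnegative combination of cut metrics. Indeed, lay out the vertices as intervals of lengths $s(v)$. Then $\mathrm{len}_\pi(u,v)$ is the distance between the midpoints plus $s(u)/2+s(v)/2$.
- **(F2)** Edge-disjoint subgraphs $H_j$ of $H$ satisfy $\sum_j\mathrm{LA}^*(H_j)\le\mathrm{LA}^*(H)$, since restricting an order does not increase lengths.
- **(F3)** If $r\notin B$, then $\sum_{v\in B}s(v)\,\mathrm{len}_\pi(r,v)\ge s(r)s(B)+s(B)^2/4$. This holds because vertices of total size $a$ on one side of $r$ contribute at least $a\,s(r)+a^2/2$.
- **(F4)** In a loopless graph, every order costs between $w(E)$ and $N\,w(E)$. With unit sizes, $\mathrm{LA}^*(G)\le\mathrm{OPT}(G)$, as the leaf order of an optimal hierarchy shows.

**Published tools.** We use the following results for multigraphs with at most $N$ vertices and $m\le N^{O(1)}$ edges.

- **(T1)** (Abraham & Neiman, 2019.) Given positive edge lengths $\ell$, one can find in $\widetilde O(m)$ time a spanning forest whose distances satisfy $\sum_{e}\mathrm{dist}(e)/\ell_e\le\xi m$, where $\xi=O(\log N\log\log N)$.
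- **(T2)** (Fung et al., 2019.) In an unweighted multigraph, let $\lambda_e$ be the edge connectivity between the ends of $e$, and let $\tau$ be a sufficiently large integer of order $\log^2N$. Keep each edge independently with probability $q_e\ge\min\{1,\tau/\lambda_e\}$ and give it weight $1/q_e$. With probability at least $1-N^{-4}$, every cut keeps at least half its value.
- **(T3)** (Holm et al., 2001.) A maximum spanning forest can be maintained deterministically in $\widetilde O(1)$ amortized time per edge insertion or deletion.

## 3 Fully Dynamic Hierarchical Clustering

We first order and compress a single tree. We then reduce a changing graph to small trees attached to a sparse core. Iterating this reduction maintains an order, which the last subsection turns into a balanced hierarchy.

### 3.1 Ordering and Compressing a Tree

A tree cannot simply be merged into its root. A large, weakly attached subtree would then lengthen every heavy edge at that root. We instead group the vertices by the rate at which they can send flow to the root. The rates are the max-min fair flow of Megiddo (1974), and sorting by them resembles the ratio rule of Adolphson & Hu (1973).

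**Lemma 3.1.** *Let $Y$ be a tree with root $r$, $q$ vertices, nonnegative edge weights, and positive integer sizes with $s(Y\setminus r)\le N$. In $\widetilde O(q^2)$ time, one can compute an order $\pi_Y$, a partition of $Y\setminus r$ into $O(\log^2N)$ intervals of $\pi_Y$ called blocks, and a weight $p_B\ge0$ for each block, with the following properties.*

1. *$\mathrm{LA}(Y,\pi_Y)\le O(\log N)\,\mathrm{LA}^*(Y)$.*
2. *For every order $\pi$, $\ \sum_B\frac{p_B}{s(B)}\sum_{v\in B}s(v)\,\mathrm{len}_\pi(r,v)\le\mathrm{LA}(Y,\pi)$.*
3. *The edges leaving a block $B$ have total weight at most $2(1+\ln N)p_B$, with at most one exception. The exceptional block has $p_B=0$, and its leaving edges have total weight at most $\mathrm{LA}^*(Y)/N$.*

*If all edges at $r$ have weight zero, there is no block other than the exceptional one.*

*Proof.* View weights as capacities, and let each $v\ne r$ send $\psi(v)s(v)$ units of flow to $r$. Raise the rates $\psi(v)$ together from zero. When an edge with an unfrozen vertex below it becomes saturated, freeze all unfrozen vertices below it and call them an *atom*. Process simultaneous events one at a time. The frozen set is always closed under descendants, so each atom is a subtree. The edges outside atoms are exactly the parent edges of atoms, and all of them are saturated.

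Put $r$ first, followed by the atoms in reverse order of freezing. Order each atom recursively, rooted at a centroid with respect to vertex count. The recursion has depth $O(\log N)$ and takes $\widetilde O(q^2)$ time.

Let $\sigma(\theta)=s(\{v:\psi(v)\ge\theta\})$. The path from $v$ to $r$ visits atoms from right to left. Its edges outside atoms therefore have total length at most $2(s(r)+\sigma(\psi(v)))$. By saturation, all edges outside atoms together cost at most
$$2\sum_v\psi(v)s(v)\big(s(r)+\sigma(\psi(v))\big)\le2\int_0^\infty\sigma(\theta)\big(s(r)+\sigma(\theta)\big)\,d\theta .$$
For every order $\pi$, feasibility of the flow and (F3) give
$$\mathrm{LA}(Y,\pi)\ge\sum_v\psi(v)s(v)\,\mathrm{len}_\pi(r,v)\ge\int_0^\infty\Big(s(r)\sigma(\theta)+\frac{\sigma(\theta)^2}{4}\Big)d\theta .\tag{1}$$
So the edges outside atoms cost at most $8\,\mathrm{LA}^*(Y)$. By (F2), the same bound holds for each recursion depth. This proves item 1.

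To form blocks, start with $U_1=Y\setminus r$, and write $\varphi_j=\sum_{v\in U_j}\psi(v)s(v)$. If $\varphi_j>0$, choose $\theta_j$ to maximize $\theta\cdot s(\{v\in U_j:\psi(v)\ge\theta\})$. Let $B_j$ be the corresponding set, and put
$$p_{B_j}=\theta_j\,s(B_j),\qquad U_{j+1}=U_j\setminus B_j .$$
Stop when $\varphi_j=0$ or when $\lceil(1+\ln N)^2\rceil$ blocks have been formed. Any remaining vertices form the exceptional block. Each block is a union of consecutive atoms. Item 2 follows from (1), because $\psi\ge\theta_j$ on $B_j$.

Split each $v\in U_j$ into $s(v)$ units and sort the units by decreasing rate. The $i$-th unit has rate at most $p_{B_j}/i$, so $\varphi_j\le(1+\ln N)p_{B_j}$. The set $U_j$ is a descendant-closed union of atoms, so its leaving edges have total weight exactly $\varphi_j$. The edges leaving $B_j$ thus weigh at most $\varphi_j+\varphi_{j+1}\le2(1+\ln N)p_{B_j}$.

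Finally, $\varphi_{j+1}\le\varphi_j-p_{B_j}\le\varphi_j\big(1-\frac1{1+\ln N}\big)$. The edges leaving the exceptional block therefore weigh at most $\varphi_1/N$. Since $\varphi_1$ is the total weight at $r$, (F4) gives item 3, and the last assertion follows as well. □

### 3.2 A Forest and a Sparse Core under Updates

An *elementary update* inserts or deletes one edge or one isolated vertex. Let $H$ be a loopless sized graph with positive weights, initially empty, under a fixed sequence of elementary updates. Suppose it always has at most $M\le N^2$ vertices and edges in total. Fix an integer $k\le M$, and divide time into *phases* of $\lceil M/k\rceil$ updates.

For a tree $\mathcal T$ on $V(H)$, let $\mathrm{load}(f)$ be the total weight of the edges of $H$ whose tree paths use $f$. Each phase begins by sampling a tree from the next lemma, which is proved in Appendix A. Loads always refer to the start of the phase.

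**Lemma 3.2.** *For any integer $k\ge1$, one can sample in $\widetilde O(kM)$ time a tree $\mathcal T$ and a set $X$ of fewer than $M/k$ of its edges. The tree consists of a spanning forest of $H$ joined by dummy edges of load zero. Every edge $f$ of $H$ satisfies*
$$\mathbb E\big[\mathrm{load}(f)\,\mathbf 1\{f\in\mathcal T\setminus X\}\big]\le6\xi\,w_f .$$

**Pieces.** We maintain a growing set of *roots* and a partition of the edges of $\mathcal T$ into subtrees called *pieces*. Each piece has one or two roots, and pieces meet only at roots.

We use the following operation on a subtree with a nonempty set of roots. Add as roots the branching vertices of the minimal subtree spanning them, which at most doubles their number. Then cut at every root. Each resulting fragment has one or two roots, and there are fewer two-root fragments than roots. One-root fragments at a common root may be grouped freely.

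Define the volume of a fragment as the sum of $1+\deg_H(v)$ over its nonroot vertices. At the start of a phase, a bottom-up greedy pass selects $O(M/k)$ roots so that every fragment has volume at most $k$. Also make the ends of $X$ roots. Apply the operation and group greedily. This gives $O(M/k)$ pieces of volume at most $2k$.

Before an update, we make every existing vertex involved in it a root. To promote $v$ in a piece with $e$ edges, make both $v$ and a centroid of the piece roots, and apply the operation. Greedy grouping gives $O(1)$ pieces with at most $\lceil e/2\rceil$ edges each. Consequently, a nonroot vertex sees its piece split only $O(\log N)$ times per phase. An inserted vertex is a root outside $\mathcal T$. A deleted vertex remains in $\mathcal T$ as a placeholder.

**Forest and core.** In every two-root piece, remove the edge of least load on the path between the roots, with a fixed rule for ties. Each piece now consists of one or two rooted trees. Let $F$ be their union, with weight $2\,\mathrm{load}(f)$ on each edge $f$. Let $r(v)$ be the unique root in the component of $v$ in $F$.

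Call the edges inserted during the phase *new*, and let $I$ be the graph of the surviving new edges. The *core* $C$ has an edge $r(u)r(v)$ of weight $w_{uv}$ for each surviving old edge $uv$.

A removed edge is still the minimum of its subpath after a promotion. Thus $F$ only loses edges, and $C$ changes only by edge deletions and vertex splits. One update changes the ends of $O(k)$ core edges.

**Lemma 3.3.** *Placeholders meet no positive edge of $F$ and no nonloop edge of $C$. Every order $\pi$ of the current graph $H$ satisfies*
$$\mathrm{LA}(H,\pi)\le\mathrm{LA}(F,\pi)+\mathrm{LA}(C,\pi)+\mathrm{LA}(I,\pi)\le\mathrm{LA}(H,\pi)+2\,\mathrm{LA}(F,\pi).$$
*If $\pi$ is independent of $\mathcal T$ and $X$, then $\mathbb E\,\mathrm{LA}(F,\pi)\le12\xi\,\mathrm{LA}(H,\pi)$.*

*Proof.* A tree edge between two roots is always removed. So every nondummy edge of $F$ is a current edge of $H$ outside $X$. Lemma 3.2 now gives the expectation bound, and only dummy edges of $F$ meet placeholders.

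Let $D_f$ be the set of vertices below $f$ in $F$. It contains no root. The only edges of $\mathcal T$ leaving it are $f$ and, if $f$ lies between the two roots of its piece, the removed edge of that piece. The latter has load at most $\mathrm{load}(f)$. New edges join roots, so the edges of $H$ leaving $D_f$ weigh at most $2\,\mathrm{load}(f)$. In particular, no edge leaves the component of a placeholder.

Route an old edge $uv$ inside $F$ if $r(u)=r(v)$. Otherwise route it from $u$ to $r(u)$, across its core edge, and from $r(v)$ to $v$. A route uses $f$ only if its edge leaves $D_f$, so the weights of $F$ suffice for all routes. The triangle inequality gives the first inequality. Routing each nonloop core edge through $u$ and $v$ along the same forest paths gives the second. □

The core has few vertices but may have many edges. We sparsify it using connectivity certificates of nested samples (Ahn et al., 2012). Forest packings were used dynamically by Abraham et al. (2016), and their stability under vertex splits is an observation of Goranci et al. (2026).

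**Lemma 3.4.** *In $\widetilde O(M)$ time per phase, one can maintain a loopless graph $\widetilde C$ on the roots that undergoes $\widetilde O(M/k)$ edge updates per phase, including its construction. Fix a time and condition on $\mathcal T$ and $X$. Then every fixed order satisfies $\mathbb E\,\mathrm{LA}(\widetilde C,\pi)\le O(\log N)\,\mathrm{LA}(C,\pi)$. With probability at least $1-1/N$, all orders satisfy $\mathrm{LA}(C,\pi)\le2\,\mathrm{LA}(\widetilde C,\pi)$.*

*Proof.* Let $E_0$ be the set of old edges. For $1\le p\le\lceil\log_2M\rceil$, form $E_p$ by keeping each edge of $E_{p-1}$ independently with probability $1/2$. In each $E_p$, viewed in the core, peel off $12\tau$ maximum spanning forests, with a fixed rule for ties. Call the remaining edges of $E_p$ *unused*. Every forest edge $e$ contributes a copy of weight $2^pw_e$ to $\widetilde C$.

The invariant is that each forest is the maximum spanning forest of its union with the unused edges. Keep one structure (T3) for each such union. An edge lies in a maximum spanning forest exactly when heavier edges do not connect its ends. Deletions and vertex splits preserve this property. We can therefore restore the invariant by treating the forests in turn and only adding unused edges.

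The number of edges that ever enter one forest is at most the number of roots plus the number of deletions, which is $O(M/k)$. Each such edge changes its ends $O(\log N)$ times, because pieces halve. This bounds the updates to $\widetilde C$. The time bound follows from (T3), since a phase changes $O(M)$ core edges.

The expectation bound holds because $\Pr[e\in E_p]=2^{-p}$.

For a nonloop core edge $e$, let $\lambda_e$ be the connectivity of its ends in the unweighted graph of core edges of weight at least $w_e$. Put $p(e)=\max\{0,\lfloor\log_2(\lambda_e/\tau)\rfloor\}$. A fixed cut attaining $\lambda_e$ has at most $2\tau$ edges in $E_{p(e)}$ in expectation. By a Chernoff bound, with probability at least $1-N^{-2}$ all these cuts have fewer than $12\tau$ sampled edges. An unused edge has $12\tau$ edge-disjoint paths of edges at least as heavy between its ends. So on this event, each $e\in E_{p(e)}$ appears in $\widetilde C$ with weight $2^{p(e)}w_e$.

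For each threshold $\theta$, apply (T2) to the core edges of weight at least $\theta$, with $q_e=2^{-p(e)}$. This is allowed because the connectivity of $e$ in that graph is at least $\lambda_e$. There are at most $N^2$ distinct threshold graphs, so all applications succeed with probability at least $1-N^{-2}$. Integrating over $\theta$ shows that every cut of $\widetilde C$ has at least half its weight in $C$. Now apply (F1). □

### 3.3 From a Reduced Graph to a Global Order

Apply Lemma 3.1 to each rooted tree of each piece when the piece is created. The *reduced graph* $H'$ has one vertex for every undeleted root and one for every block. Each of these vertices stands for an ordered list of vertices of $H$ and has their total size. The edges of $H'$ are those of $\widetilde C$ and $I$, together with a *pendant edge* of weight $p_B$ from each block with $p_B>0$ to its root.

An order of $H'$ *expands* to an order of $H$ by substituting the lists. We express changes to $H'$ as elementary updates, deletions first, so its total size stays at most $N$. At the end of a phase, all of $H'$ is deleted.

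**Lemma 3.5.** *For some $\Lambda=(\log N)^{O(1)}$, the following hold.*

1. *The graph $H'$ has at most $\Lambda M/k$ vertices and edges. An update of $H$ takes amortized time $\Lambda k^2$ and causes at most $\Lambda$ amortized updates of $H'$.*
2. *At every time, $\mathbb E\,\mathrm{LA}^*(H')\le\Lambda\,\mathrm{LA}^*(H)$.*
3. *At every time, there is a random variable $\Delta$ with $\mathbb E\Delta\le\Lambda\,\mathrm{LA}^*(H)$ such that every order $\pi'$ of $H'$ and its expansion $\pi$ satisfy $\mathrm{LA}(H,\pi)\le\Lambda\,\mathrm{LA}(H',\pi')+\Delta$.*

*Proof.* A phase creates $O(M/k)$ pieces. Each takes $\widetilde O(k^2)$ time and yields $O(\log^2N)$ blocks. With Lemmas 3.2 and 3.4, a phase takes $\widetilde O(kM)$ time and makes $\widetilde O(M/k)$ updates to $H'$. Charge these to the updates of the preceding phase. The first phase starts from the empty graph and only forwards its updates. This proves item 1.

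Fix an optimal order $\pi^*$ of the current graph $H$. It is independent of our random choices. In each block $B$, independently choose a representative $v$ with probability $s(v)/s(B)$, and let roots represent themselves. Order $H'$ by the positions of the representatives in $\pi^*$.

The expected length between two roots equals their length in $\pi^*$. Given that $B$ is represented by $v$, its pendant edge to $r$ has expected length at most $\mathrm{len}_{\pi^*}(r,v)+s(B)$. By (F3), $s(B)\le4\,\mathbb E_v\,\mathrm{len}_{\pi^*}(r,v)$. Item 2 of Lemma 3.1 therefore bounds the expected cost of all pendant edges by $5\,\mathrm{LA}(F,\pi^*)$. Lemmas 3.3 and 3.4 give $\mathbb E\,\mathrm{LA}^*(H')\le O(\xi\log N)\,\mathrm{LA}^*(H)$, which is item 2.

For item 3, use the first inequality of Lemma 3.3. Expansion preserves lengths between roots. On the success event of Lemma 3.4, the edges of $C$ and $I$ thus cost at most $2\,\mathrm{LA}(H',\pi')$. The edges of a rooted tree $Y$ with root $r$ fall into three groups.

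- Edges inside a block have the same lengths as in $\pi_Y$. They cost $O(\log N)\,\mathrm{LA}^*(Y)$.
- Edges leaving the exceptional block have length at most $N$. They cost at most $\mathrm{LA}^*(Y)$.
- Any other edge between blocks $B$ and $B'$ has length at most $\mathrm{len}_{\pi'}(B,r)+\mathrm{len}_{\pi'}(B',r)$, and an edge from $B$ to $r$ needs only the first term. These edges cost at most $2(1+\ln N)$ times the cost of the pendant edges of $Y$.

By (F2), $\sum_Y\mathrm{LA}^*(Y)\le\mathrm{LA}(F,\pi^*)$. On the failure event we use (F4). Hence we may take
$$\Delta=O(\log N)\,\mathrm{LA}(F,\pi^*)+N\,\mathrm{LA}^*(H)\,\mathbf 1\{\text{failure}\},$$
whose expectation is $O(\xi\log N)\,\mathrm{LA}^*(H)$. □

### 3.4 Approximation and Update Complexity

The last ingredient converts an order into a balanced hierarchy. Call a vertex *dirty* in an update if it is new or if its predecessor or successor changes. The proof of the next lemma is in Appendix B.

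**Lemma 3.6.** *Let $b=81^L$. For an obliviously changing order $\pi$ of at most $N$ unit-size vertices, one can maintain an explicit $1/5$-balanced hierarchy such that*
$$\mathbb E\,|S_{\mathrm{LCA}(u,v)}|\le O(b\log N)\,\mathrm{len}_\pi(u,v)\qquad\text{for all }u\ne v .$$
*An update with $D$ dirty vertices takes $\widetilde O\big(b\,N^{1/(2L)}(D+1)\big)$ time.*

**Theorem 3.7.** *For every integer $L\ge1$, a randomized algorithm maintains an explicit $1/5$-balanced hierarchy $T_t$ under vertex insertions and deletions in an arbitrary weighted graph. For every fixed update sequence and every $t$,*
$$\mathbb E\,\mathrm{cost}_{G_t}(T_t)\le(\log N)^{O(L)}\,\mathrm{OPT}(G_t).$$
*The first $Q$ updates take total time*
$$N^{1/L}(\log N)^{O(L)}\sum_{t=1}^{Q}(1+d_t).$$
*The root is available in $O(1)$ time, and the hierarchy can be reported in $O(1+n_t)$ time.*

*Proof.* Let $H_0$ be the input graph with unit sizes. A vertex update consists of $1+d_t$ elementary updates. Put
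$$M_0=N^2,\qquad k=\lceil\Lambda N^{1/(4L)}\rceil,\qquad M_{i+1}=\Lambda M_i/k .$$
Let $h\le8L$ be the first index with $M_h\le k$. For $i<h$, let $H_{i+1}$ be the reduced graph of $H_i$. Each level uses independent randomness. Its input depends only on earlier levels and is therefore oblivious.

After each update of $H_h$, sample a tree by Lemma 3.2. Here $X$ is empty. Weight the tree by its loads, root it anywhere, and let $\pi_h$ be the order from Lemma 3.1. This takes $\widetilde O(k^2)$ time. Routing the edges of $H_h$ in the tree shows that $\mathbb E\,\mathrm{LA}(H_h,\pi_h)\le O(\xi\log N)\,\mathrm{LA}^*(H_h)$.

For $i<h$, let $\pi_i$ be the expansion of $\pi_{i+1}$. Let $A_i$ be the worst expected ratio of $\pi_i$ over fixed update sequences of $H_i$. Conditioning on the update sequence of $H_{i+1}$ and applying Lemma 3.5 gives $A_i\le\Lambda^2A_{i+1}+\Lambda$. Thus $A_0=(\log N)^{O(L)}$. Apply Lemma 3.6 to $\pi_0$, again with independent randomness. By (F4),
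$$\mathbb E\,\mathrm{cost}_{G_t}(T_t)\le O(81^L\log N)\,A_0\,\mathrm{LA}^*(G_t)\le(\log N)^{O(L)}\,\mathrm{OPT}(G_t).$$

Level $i$ receives at most $\Lambda^i$ amortized updates per elementary update of $H_0$. The work of all levels is therefore $k^2\Lambda^{O(L)}=N^{1/(2L)}(\log N)^{O(L)}$ per elementary update.

Store each $\pi_i$ as a doubly linked list. A changed link of $\pi_{i+1}$ changes one link of $\pi_i$, between the ends of the two corresponding lists. All other changed links lie inside newly created lists, and their creation pays for them. So the number of dirty vertices of $\pi_0$ obeys the same amortized bound. Lemma 3.6 multiplies it by $\widetilde O(81^LN^{1/(2L)})$, which gives the stated time. □

## 4 A Lower Bound for Explicit Hierarchies

An algorithm has *ratio $\alpha$* and *recourse $u\ge1$* if the following hold on every fixed update sequence with at most $N$ active vertices. Its expected cost after each update is at most $\alpha\,\mathrm{OPT}$, and its expected total number of parent-pointer writes is at most $u\sum_t(1+d_t)$. Recourse is a lower bound on amortized time.

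**Theorem 4.1.** *There is an absolute constant $c>0$ such that every algorithm maintaining an explicit hierarchy with ratio $\alpha$ and recourse $u$ satisfies*
$$\alpha\ \ge\ c\cdot2^{\,c\,\min\{\sqrt{\log N},\ \log N/\log(2u)\}} .$$
*This holds even if the weight ratio is polynomial in $N$, every update has $d_t\le3$, and every vertex set $S$ induces at most $3|S|$ edges.*

We show that $\alpha\ge1.15^L/1700$ whenever $L\ge1$ and $N\ge(2^Lu)^{C_0L}$, for an absolute constant $C_0$. Taking the largest such $L$ proves the theorem. If there is none, the claim is trivial for small $c$.

The gadget uses the fact that nonterminal stars cannot be merged without losing cut accuracy. Chen & Tan (2024) study this phenomenon for static vertex sparsifiers. The update schedule follows the chronogram method of Fredman & Saks (1989).

### 4.1 Nested Majority Gadgets

Set
$$\eta=\frac{4^{-L}}{10},\qquad h=\Big\lceil\frac{100u}{\eta^2}\Big\rceil,\qquad Z=\binom h3,\qquad K=100\cdot2^L,\qquad\lambda=(0.76Z)^L .$$
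A *gadget* is placed between two vertices, called its poles. A level-$0$ gadget is an edge of weight one. For $i\ge1$, a level-$i$ gadget consists of the following.

- There are $h$ *hubs*. Each hub has a fair coin that selects one pole. A *connector* vertex is joined to the hub and to the selected pole by two edges of weight $10\cdot2^LK^2\lambda$.
- There is one *voter* for each of the $Z$ triples of hubs. A separate level-$(i-1)$ gadget is placed between the voter and each of its three hubs.

Take $K$ *centers* and put a level-$L$ gadget between every pair. The number of level-$i$ gadgets is $g_i=\binom K2(3Z)^{L-i}$.

Let $n_0$ and $w_0$ be the number of vertices and the total edge weight so far, and put $P=\lceil n_0w_0\rceil$. Attach $P$ *pendant vertices* to each center by edges of weight $K^2\lambda/P$. The graph has $n=KP+n_0\le(2^Lu)^{C_0L}$ vertices and polynomial weight ratio. Insert centers and hubs first, then voters, then connectors and pendant vertices. Every insertion has at most three edges, which also proves the sparsity claim.

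**Lemma 4.2.** *For every outcome of the coins, $\mathrm{OPT}\le3K^2\lambda n$.*

*Proof.* Form one part for each center and its pendant vertices, and assign the gadgets from the top down. If both poles of a gadget lie in one part, put the whole gadget there. Otherwise put each hub and its connector with the selected pole, and put each voter with the majority of its hubs. If $a$ hubs select the first pole, the number of subgadgets with separated poles is
$$\frac{a(h-a)(h-2)}2\le\frac34\cdot\frac h{h-1}\,Z\le0.76Z .$$
So at most $g_L\lambda$ edges join different parts, and all have weight one.

Separating the parts costs at most $K^2\lambda n/2$. Next separate the pendant vertices of each part from the rest of it, at total cost at most $K\cdot K^2\lambda\,(P+n_0)\le2K^2\lambda n$. All remaining edges cost at most $n_0w_0\le P\le K^2\lambda n/2$. □

### 4.2 Losses on Different Time Scales

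To *refresh* level $i$, toss all coins of the level-$i$ gadgets again, and delete and reinsert their connectors. This adds $6hg_i$ to $\sum_t(1+d_t)$.

Let $\nu_i=g_i/g_L$. After building the graph, run rounds $0,\dots,R-1$, where $R=n\nu_1$. For each $1\le i\le L$, refresh level $i$ in every round divisible by $\nu_i$. Such a round begins an *$i$-epoch* of $\nu_i$ rounds. The sequence is oblivious, and
$$\sum_t(1+d_t)\le4n+6Lhg_LR\le10Lhg_LR .$$

Choose a round uniformly at random, and let $T$ be the hierarchy at its end. Let $D_i$ count the pointer writes in the $i$-epoch containing this round. Then $\mathbb ED_i\le10uLhg_i$. By Markov's inequality and Lemma 4.2, with probability at least $0.8$,
$$\mathrm{cost}(T)\le30\alpha K^2\lambda n\qquad\text{and}\qquad D_i\le100uL^2hg_i\quad\text{for all }i.\tag{2}$$

For each $i$, consider the hierarchy at the start of this $i$-epoch. List the level-$i$ voters in its leaf order, and pair the first with the second, the third with the fourth, and so on. The new level-$i$ coins are independent of this pairing.

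A *pattern* assigns one of two sides to each pole of each level-$i$ gadget. A gadget is *active* if its poles get different sides. Given a pattern, put every hub on the side of its selected pole. Let $X_i$ be the number of level-$i$ voters whose hubs are not unanimous, plus the number of pairs whose two majorities differ.

**Lemma 4.3.** *With probability at least $0.9$, for every $i$ and every pattern with $A$ active gadgets,*
$$X_i\ge\tfrac78ZA-2\eta Zg_i .$$

*Proof.* Fix $i$, the pairing, and a pattern. A voter of an active gadget has nonunanimous hubs with probability $3/4$. Such a voter also has a hub that does not belong to its partner. With probability $1/2$ its other two hubs disagree, and then the coin of this hub decides its majority without affecting the partner's. So the two majorities differ with probability at least $1/4$. At least $(ZA-1)/2$ pairs contain a voter of an active gadget. Hence
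$$\mathbb EX_i\ge\tfrac78ZA-\tfrac18\ge\tfrac78ZA-\eta Zg_i .$$

There are $hg_i$ coins. Each affects $3Z/h$ voters and so changes $X_i$ by at most $6Z/h$. By McDiarmid's inequality,
$$\Pr[X_i<\mathbb EX_i-\eta Zg_i]\le\exp(-\eta^2hg_i/18)\le e^{-5g_i}.$$
A union bound over the $4^{g_i}$ patterns and the $L$ levels finishes the proof. □

*Proof of Theorem 4.1.* We may assume $10\alpha\le2^L$, since otherwise the desired bound holds. Fix an outcome satisfying both (2) and Lemma 4.3. The tree $T$ has a node $x$ with $n/3\le|S_x|\le2n/3$. Every edge leaving $S_x$ has an LCA with more than $n/3$ leaves. The weight $W$ of this cut therefore satisfies
$$W\le90\alpha K^2\lambda\le9\cdot2^LK^2\lambda .\tag{3}$$
In particular, no connector edge is cut, and at most $0.09KP$ pendant vertices are separated from their centers. Each side has at least $KP/3-P$ pendant vertices, so it has at least $K/3-1-0.09K\ge K/5$ centers.

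Let $A_i$ be the number of level-$i$ gadgets whose poles are separated by $S_x$. We have just shown that $A_L\ge0.16K^2\ge0.32g_L$.

We claim that $S_x$ separates at most $2(D_i+1)$ pairs of level-$i$ voters. In the hierarchy at the start of the $i$-epoch, mark every node whose parent pointer is written during the epoch. Also mark $x$ if it occurs there. Consider two voters with the same lowest marked ancestor, or with none. Their paths to that ancestor, or to the root, are unchanged in $T$, so they lie on the same side of $S_x$. Along the old leaf order, the lowest marked ancestor changes only at the ends of at most $D_i+1$ intervals. The pairs occupy disjoint intervals, which proves the claim. By (2) and $Z\ge h^3/7$, the number of separated pairs is at most $\eta Zg_i$.

Now use the pattern given by $S_x$. Each hub lies with its selected pole, because no connector edge is cut. A voter with nonunanimous hubs is separated from at least one of them. A voter placed against its majority is separated from at least one more hub than if it followed the majority. Every unseparated pair with differing majorities contains such a voter. Therefore
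$$A_{i-1}\ge X_i-\eta Zg_i\ge\tfrac78ZA_i-3\eta Zg_i .$$
Since $g_{i-1}=3Zg_i$, this says $A_{i-1}/g_{i-1}\ge\frac7{24}A_i/g_i-\eta$. Iterating,
$$\frac{A_0}{g_0}\ge0.32\Big(\frac7{24}\Big)^L-\frac{24}{17}\,\eta\ge0.16\Big(\frac7{24}\Big)^L .$$
Thus $W\ge A_0\ge0.16\,g_L\,(7Z/8)^L$. Comparing with (3) and using $g_L\ge K^2/3$ gives
$$\alpha\ge\frac{0.16}{270}\Big(\frac{0.875}{0.76}\Big)^L\ge\frac{1.15^L}{1700}.\qquad\square$$

## 5 Conclusion

An explicit balanced hierarchy with polylogarithmic expected approximation ratio can be maintained in $O(N^\varepsilon)$ amortized time per changed vertex or edge, on every weighted graph. No algorithm achieves such a ratio in polylogarithmic time, so a polylogarithmic bound like that of Anonymous (2027) needs some restriction on the input. Our bounds leave a factor $\log\log N$ in the exponent of the ratio. In particular, they do not decide whether arbitrary weights admit ratio $O_\varepsilon(\sqrt{\log N})$ in $N^\varepsilon$ time.

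## A Sampling the Auxiliary Tree

This is the multiplicative-weights argument of Räcke (2008) and Mądry (2010). Highly congested edges are set aside directly, as in Goranci et al. (2026).

*Proof of Lemma 3.2.* Let $H$ have $m\ge1$ edges, since the edgeless case is immediate. Start with $y_e=1$ for every edge. In each iteration, put
$$z_e=\lceil m\,y_e/\|y\|_1\rceil,\qquad\ell_e=z_e/w_e .$$
Apply (T1) to the multigraph with $z_e$ copies of $e$, which has at most $2m$ edges. Join the resulting forest into a tree by dummy edges, whose loads are zero.

Let $\gamma_f=\mathrm{load}(f)/w_f$ on forest edges and $\gamma_f=0$ on the other edges of $H$. Then
$$\sum_fz_f\gamma_f=\sum_ew_e\,\mathrm{dist}(e)=\sum_ez_e\,\frac{\mathrm{dist}(e)}{\ell_e}\le2\xi m .$$
Since $z_f\ge1$, the set $X=\{f:\gamma_f>2\xi k\}$ has fewer than $m/k$ edges. Put $x_f=\gamma_f\mathbf 1\{f\notin X\}/(2\xi k)\in[0,1]$. The displayed bound gives $\sum_fy_fx_f\le\|y\|_1/k$. Replace each $y_f$ by $y_f(1+x_f)$.

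Run $J=k\lceil\log_2(2m)\rceil$ iterations. At the end, $\|y\|_1\le me^{J/k}$. Since $1+x\ge2^x$ on $[0,1]$, the sum of $x_f$ over all iterations is at most $\log_2(me^{J/k})\le3J/k$. Return the tree and the set $X$ of a uniformly random iteration. Then $\mathbb E[\gamma_f\mathbf 1\{f\notin X\}]\le6\xi$. □

## B Maintaining a Balanced Hierarchy over an Order

We use a variant of weight-balanced B-trees (Arge & Vitter, 2003) in which random ranks choose the boundaries.

*Proof of Lemma 3.6.* Give each vertex an independent uniform rank in $[0,1]$. A vertex is *$j$-low* if it has the least rank in some interval of $b^j$ consecutive vertices. A $(j+1)$-low vertex is $j$-low. A $j$-low vertex has the least rank among the $\lceil b^j/2\rceil$ vertices that start at it or among those that end at it. This has probability at most $4/b^j$.

**Invariant.** For $0\le j\le j^*=\lceil\log_bN\rceil$, we keep nested partitions of the order into intervals called *$j$-segments*. The $0$-segments are single vertices, and the whole order is the only $j^*$-segment. Every $j$-segment has between $b^j$ and $3b^j$ vertices, except that the whole order is one $j$-segment when it is shorter than $b^j$. Every $j$-segment other than the last ends in a $j$-low vertex.

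**Balance.** Inside a $(j+1)$-segment, recursively split its run of $j$-segments at the boundary closest to the middle. Their sizes differ by a factor of at most three. In a run of two, each side gets at least a quarter. In a longer run, every segment has at most $3/5$ of the total, so some boundary is within $3/10$ of the middle. The resulting hierarchy is $1/5$-balanced.

**Cost.** Suppose $u$ and $v$ share a $(j+1)$-segment but not a $j$-segment. Their LCA has at most $3b^{j+1}$ leaves, and some vertex from $u$ to $v$ is $j$-low. The order is independent of the ranks, so
$$\mathbb E\,|S_{\mathrm{LCA}(u,v)}|\le\sum_{j<j^*}3b^{j+1}\cdot\frac{4\,\mathrm{len}_\pi(u,v)}{b^j}=12\,b\,j^*\,\mathrm{len}_\pi(u,v).$$

**Repair.** Declare the top segment new and work downward. Let $Y$ be a new $(j+1)$-segment with $j\ge1$. If $|Y|<b^j$, then $Y$ is the whole order and becomes a single new $j$-segment.

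Otherwise, *keep* each old $j$-segment in $Y$ that satisfies two conditions:

- No dirty vertex lies in it or within $b^j$ positions of it.
- It has at least $b^j$ vertices of $Y$ on each side.

A kept segment retains its whole subtree. The order around it is unchanged, so its internal boundaries and its two outer boundaries still satisfy the invariant.

Every nonempty maximal leftover interval of $Y$ has at least $b^j$ vertices. This follows from the two conditions if the interval contains a dirty vertex or an end of $Y$. Otherwise it lies between two kept segments and is a union of old $j$-segments.

While a leftover interval is longer than $3b^j$, cut off the prefix ending at the vertex of least rank among its positions $b^j,\dots,2b^j-1$. That vertex is $j$-low. The resulting intervals are the new $j$-segments, and they satisfy the invariant. New $1$-segments are built directly from their vertices.

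**Time.** Let $m_j$ be the number of new $j$-segments. Old $j$-segments have at most $3b^j$ vertices. So each leftover vertex is within $4b^j$ positions of a dirty vertex or of an end of its new $(j+1)$-segment. Hence $m_j\le9(D+m_{j+1})$. With $m_{j^*}=1$, this gives
$$\sum_{j\ge1}m_j=O\big(9^{j^*}(D+1)\big)=O\big(N^{1/(2L)}(D+1)\big).$$

Store the order in a balanced search tree supporting splitting, concatenation, position queries, and range minima of ranks. Updating it and sorting the dirty positions takes $\widetilde O(D+1)$ time. To find the kept segments in $Y$, probe every $b^j$-th vertex and climb the old hierarchy, which has height $O(\log N)$. Relink the nodes after all segments have been determined. Each new segment takes $\widetilde O(b)$ time, which proves the bound. □
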